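# DISCOUNT FACTORS NEAR ONE IN FINITE PERIOD MARKOVIAN DECISION PROBLEMS: A TRICHOTOMY BY TRANSCENDENCE DEGREE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hordijk and Tijms showed that, in a finite Markovian decision model, the decision rules found at step $n$ of discounted successive approximations are also optimal without discounting once the discount factor exceeds some number $1-\delta_n<1$. We ask how fast the best $\delta_n$ can tend to zero in one fixed model. The answer depends on the transcendence degree of the field generated by the data. In degree 0 we have $\delta_n\ge e^{-Cn}$, and exponential decay occurs. In degree 1 we have $\delta_n\ge e^{-Cn^2}$ for infinitely many $n$, and a model with 19 states has $\delta_n\le\exp(-n^{2-o(1)})$. In degree 2 there is no restriction: on one transition law with 11 states, suitable rewards put $\delta_n$ below any prescribed positive sequence for all $n\ge1$. The last two examples have strictly positive transition probabilities and no terminal rewards.

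Consider a system with states $1,\dots,N$ and a finite set $A(i)$ of actions in state $i$. Action $a$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The process is stopped after a given number of periods, and a terminal reward $V_0(j)$ is paid if it ends in state $j$. The method of successive approximations solves this problem for one horizon after another. Let $F_n(\alpha)$ be the set of maximizing decision rules at step $n$ under the discount factor $\alpha$, and let $F_n$ be that set without discounting.

HORDIJK and TIJMS [12, theorem 2] compared these sets on the way to their bounds for the average return. For each $n$ and all $\alpha$ close enough to 1, they found that the rules in $F_n$ are $\varepsilon$-optimal in the discounted problem and that $F_n(\alpha)\subseteq F_n$. They did not estimate how close $\alpha$ must be. For the first assertion a distance of order $\varepsilon/n^2$ always suffices (see remark 1). This paper shows how far the second assertion can be made quantitative.

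For the infinite horizon, the existence of a threshold is due to BLACKWELL [6], and explicit bounds were given by GRAND-CLÉMENT and PETRIK [11] and by BOONE [7]. FEINBERG and HE [9] study the related question of how large $n$ must be for a given $\alpha<1$. The existence of a finite horizon threshold has recently been used in reinforcement learning [1]. We know of no earlier work determining how that threshold can vary with the horizon.

Let $1-\delta_n$ be the least threshold for the inclusion $F_n(\alpha)\subseteq F_n$. Call the transcendence degree over $\mathbb Q$ of the field generated by all $r(i,a)$, $p_{ij}(a)$ and $V_0(j)$ the *degree* of the model. Our results are as follows, with positive constants that depend on the model.

| Degree | Every model satisfies | Some model satisfies |
|---|---|---|
| $0$ | $\delta_n\ge e^{-Cn}$ for all $n\ge1$ | $\delta_n\le e^{-cn}$ for all $n$ |
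| $\le1$ | $\delta_n\ge e^{-Cn^2}$ for infinitely many $n$ | $\delta_n\le\exp(-n^2e^{-C\sqrt{\log n}})$ for all large $n$ |
| $\le2$ | $\delta_n>0$ | $\delta_n\le\varepsilon_n$ for all $n\ge1$, for any prescribed $\varepsilon_n>0$ |

Thus no rate at all can be added to the theorem of Hordijk and Tijms, even for positive transition matrices and even along a subsequence of horizons. With one transcendental parameter there is a barrier, and its exponent 2 is best possible. We do not remove the factor $e^{-C\sqrt{\log n}}$. The superexponential examples use specially chosen data, but we also show that exponential decay along the odd horizons occurs on an open set of three-state models with a fixed transition graph.

Several ideas are borrowed. The barrier comes from the transcendence criterion of GELFOND [10]. The example of degree 2 uses the principle behind the singular pairs of KHINTCHINE [13]; related phenomena for iterated function systems appear in [2, 4]. BALAJI et al. [3] made successive approximations carry out computations with sums, differences and maxima. The example of degree 1 also uses the three-register technique of BEN-OR and CLEVE [5] and the standard piecewise linear coding of a Turing machine [14, 15].

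## DEFINITIONS AND PRELIMINARIES

For $0<\alpha\le1$ put $V_0(i,\alpha)=V_0(i)$, and for $n\ge0$ put

$$Q_n(i,a,\alpha)=r(i,a)+\alpha\sum_jp_{ij}(a)V_n(j,\alpha),\qquad V_{n+1}(i,\alpha)=\max_{a\in A(i)}Q_n(i,a,\alpha).\tag{1}$$

A decision rule $f$ belongs to $F_n(\alpha)$ if $f(i)$ attains the maximum in (1) for every $i$. We write $F_n=F_n(1)$.

Let $\delta_n$ be the largest $\delta\le1$ such that $F_n(\alpha)\subseteq F_n$ for $1-\delta<\alpha<1$. Let $\delta_n^*$ be the largest $\delta\le1$ such that each of $F_0(\alpha),\dots,F_n(\alpha)$ is constant on that interval. The number $1-\delta_n^*$ is the finite horizon analogue of Blackwell's threshold. Since $Q_n$ is continuous in $\alpha$,

$$\delta_n^*\le\delta_n .$$

We prove the lower estimates for $\delta_n^*$ and the upper estimates for $\delta_n$, so the table holds for both.

The *length* of a polynomial is the sum of the absolute values of its coefficients. The symbol $\|\cdot\|$ denotes the maximum norm. We use the following published result [8, 10].

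GELFOND'S CRITERION. *There is an absolute constant $c_0$ with the following property. Let $\theta$ be a complex number. Suppose that for every large integer $k$ some nonzero $H\in\mathbb Z[z]$ of degree at most $k$ and length at most $e^k$ satisfies $|H(\theta)|\le e^{-c_0k^2}$. Then $\theta$ is algebraic.*

## ESTIMATES FOR MODELS OF DEGREE ZERO AND ONE

THEOREM 1.

(a) *For any model of degree 0 there is a constant $C$ such that $\delta_n^*\ge e^{-Cn}$ for all $n\ge1$.*

(b) *For any model of degree 1 there is a constant $C$ such that $\delta_n^*\ge e^{-Cn^2}$ for infinitely many $n$.*

*Proof.* Let $\xi_1,\dots,\xi_s$ be the data. Implied constants depend only on the model.

For $k\le n$, the function $Q_k(i,a,\alpha)$ is the maximum of finitely many polynomials in $\alpha$. These are the returns of the plans that begin with action $a$ in state $i$ and use a decision rule in each of the remaining $k$ periods. Write the difference of the returns of two plans, with the same $k$ and $i$, as

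$$\sum_{t=0}^{n+1}c_t(1-\alpha)^t .$$

Summing over paths shows that each $c_t$ is the value at $(\xi_1,\dots,\xi_s)$ of an integer polynomial of degree at most $n+2$ and length $e^{O(n)}$. Let $\Delta_n$ be the smallest of the number 1 and all the nonzero $|c_t|$ arising in this way.

If $c_t$ is the first nonzero coefficient of a difference, that difference has constant sign for $0<1-\alpha<|c_t|/\sum_l|c_l|$. The denominator is $e^{O(n)}$. Where all differences have constant sign, the sets $F_k(\alpha)$, $k\le n$, are constant. Hence

$$\delta_n^*\ge e^{-O(n)}\Delta_n .\tag{2}$$

Let $K=\mathbb Q(\xi_1,\dots,\xi_s)$. Put $\Lambda=\mathbb Z$ in case (a). In case (b) put $\Lambda=\mathbb Z[\theta]$, where $\theta\in K$ is transcendental. Then $K$ is a finite extension of the fraction field of $\Lambda$. Arrange a basis in a column $\beta$, and for $\xi\in K$ define a matrix $M(\xi)$ over that fraction field by $M(\xi)\beta=\xi\beta$. The map $M$ is a ring homomorphism. Choose a nonzero $b\in\Lambda$ such that every $bM(\xi_l)$ has entries in $\Lambda$, and set

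$$W_n=b^{n+2}M(\Delta_n).$$

This matrix is a signed sum of $e^{O(n)}$ products, each with $n+2$ factors taken from $bI,bM(\xi_1),\dots,bM(\xi_s)$. So its entries lie in $\Lambda$ and have absolute value $e^{O(n)}$. It is invertible because $\Delta_n\ne0$. One eigenvalue is $b^{n+2}\Delta_n$, and the others have modulus $e^{O(n)}$. With (2) this gives

$$0<|\det W_n|\le e^{O(n)}\delta_n^* .\tag{3}$$

(a) Here $\det W_n$ is an integer, so (3) proves the assertion.

(b) For some constant $C_1$ we have $\det W_n=H_n(\theta)$, where $H_n\in\mathbb Z[z]$ is nonzero, of degree at most $C_1n$ and length at most $e^{C_1n}$. Put $C=8c_0C_1^2$ and suppose that $\delta_n^*<e^{-Cn^2}$ for all large $n$. By (3), $|H_n(\theta)|\le e^{-Cn^2/2}$ for all large $n$. Given a large $k$, take $n=\lfloor k/C_1\rfloor\ge k/(2C_1)$. Then $H_n$ meets the requirements of Gelfond's criterion, so $\theta$ is algebraic. This is a contradiction. ∎

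*Remark 1.* Let $B\ge1$ bound all $|r(i,a)|$ and $|V_0(j)|$. As a polynomial in $\alpha$, the return of a plan has coefficients bounded by $B$. Therefore

$$|Q_n(i,a,\alpha)-Q_n(i,a,1)|\le\tfrac12B(n+1)(n+2)(1-\alpha).$$

This gives the distance of order $\varepsilon/n^2$ mentioned above. If all rewards, terminal ones included, are integers and all probabilities are multiples of $1/D$, then $Q_n(i,a,1)$ is a multiple of $D^{-n-1}$. It follows that

$$\delta_n\ge D^{-n-1}/[B(n+1)(n+2)].$$

For each integer $D\ge2$ the exponential factor is exact. Take two states, let state 2 be absorbing with reward 0, and let $V_0=(D+1,0)$. In state 1, action $b$ earns $D$ and leads to state 2. Action $a$ earns $D-1$ and stays in state 1 with probability $1/D$. Then $V_n(1,\alpha)\le V_n(1,1)=D+D^{-n}$. The advantage of $a$ over $b$ is thus at most $D^{-n-1}-(1-\alpha)$, with equality at $\alpha=1$. Hence $\delta_n\le D^{-n-1}$.

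## PIECEWISE LINEAR ITERATIONS AND THE FINITE PERIOD MODEL

We now show how to turn small numbers produced by a piecewise linear iteration into small values of $\delta_n$. For a subfield $K$ of $\mathbb R$, let $\mathcal D(K)$ be the class of functions on $\mathbb R^d$ of the form

$$\max_{w\in W^+}w\cdot x-\max_{w\in W^-}w\cdot x,\tag{4}$$

where $W^+$ and $W^-$ are finite nonempty subsets of $K^d$. This class is a vector space over $K$ containing the linear forms over $K$. It is closed under maxima and minima, since

$$\max(f_1-g_1,\,f_2-g_2)=\max(f_1+g_2,\,f_2+g_1)-(g_1+g_2).$$

THEOREM 2. *Let $\Psi:\mathbb R^d\to\mathbb R^d$ have its coordinates in $\mathcal D(K)$. There is a transition law on $2d+3$ states, with all probabilities positive and in $K$, which has the following property. Given $x\in\mathbb R^d$, let $y_n$ be the first coordinate of the iterate $\Psi^n(x)$. There are rewards in $K(x_1,\dots,x_d)$ such that, with $V_0=0$, for every $n\ge1$ with $y_n>0$,*

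$$F_n(\alpha)\cap F_n=\emptyset\qquad(0<\alpha<1-y_n).$$

*In particular, $\delta_n\le y_n$ for these $n$.*

*Proof.* Let $W_k^\pm$ be sets representing $\Psi_k$ as in (4), for $1\le k\le d$. Give their vectors an additional coordinate $w_0=0$, and put $W_0^\pm=\{0\}$. The states are $k^+$ and $k^-$ for $0\le k\le d$, and one further state $*$. Thus $N=2d+3\ge5$.

For $w=(w_0,\dots,w_d)$, let $p[w]$ assign $1/N\pm w_k$ to $k^\pm$ and $1/N$ to $*$. For any function $Y$ on the states,

$$p[w]\cdot Y=\frac1N\sum_jY(j)+\sum_{k=0}^dw_k\{Y(k^+)-Y(k^-)\}.\tag{5}$$

Choose a rational $\gamma\in(0,1/N)$ such that $\gamma\sum_l|w_l|<1/N$ for every $w$ in every $W_k^\pm$. State $k^\pm$ has one action for each $w\in W_k^\pm$, with transition probabilities $p[\gamma w]$. State $*$ has actions $a_0$ and $a_1$, with probabilities $p[\gamma e_0]$ and $p[\gamma e_1]$, where $e_0,e_1$ are unit vectors. All these probabilities are positive. Moreover, $\gamma\Psi$ has Lipschitz constant at most $2/N<1/2$.

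Given $x$, choose an integer $R\ge4\|x\|+1$. Put $h(0^+)=R$ and $h(k^+)=x_k$ for $k\ge1$, and let $h$ vanish elsewhere. Define

$$r(i,a)=\sum_jp_{ij}(a)h(j)-h(i).$$

Write $Y_n=h+\alpha V_n(\cdot,\alpha)$. Then $Y_0=h$, and (1) becomes

$$Q_n(i,a,\alpha)=\sum_jp_{ij}(a)Y_n(j)-h(i),\qquad Y_{n+1}(i)=(1-\alpha)h(i)+\alpha\max_a\sum_jp_{ij}(a)Y_n(j).$$

Let $x^n(\alpha)\in\mathbb R^d$ have coordinates $Y_n(k^+)-Y_n(k^-)$, $1\le k\le d$. The first term of (5) cancels in these differences, so

$$x^0(\alpha)=x,\qquad x^{n+1}(\alpha)=(1-\alpha)x+\alpha\gamma\Psi(x^n(\alpha)).$$

In the same way, $Y_n(0^+)-Y_n(0^-)=(1-\alpha)R$ for $n\ge1$.

Since $\Psi$ is positively homogeneous, $x^n(1)=\gamma^n\Psi^n(x)$. The Lipschitz bound gives $\|x^n(1)\|\le\|x\|$ and

$$\|x^{n+1}(\alpha)-x^{n+1}(1)\|\le2(1-\alpha)\|x\|+\tfrac12\|x^n(\alpha)-x^n(1)\|.$$

By induction, $\|x^n(\alpha)-x^n(1)\|\le4(1-\alpha)\|x\|$. Hence, for $n\ge1$,

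$$Q_n(*,a_1,\alpha)-Q_n(*,a_0,\alpha)=\gamma\{x_1^n(\alpha)-(1-\alpha)R\}\le\gamma\{\gamma^ny_n-(1-\alpha)\},$$

with equality at $\alpha=1$. Suppose that $y_n>0$. Then every rule in $F_n$ takes $a_1$ in state $*$. If $1-\alpha>y_n$, every rule in $F_n(\alpha)$ takes $a_0$ there. ∎

## MODELS OF DEGREE TWO

THEOREM 3. *There is a transition law on 11 states, with positive rational probabilities, such that the following hold with $V_0=0$ for every sequence of numbers $\varepsilon_n>0$.*

(a) *Some choice of rewards gives a model of degree at most 2 with $\delta_n\le\varepsilon_n$ for all $n\ge1$.*

(b) *Some choice of rewards gives a model of degree at most 1 with $\delta_n\le\varepsilon_n$ for infinitely many $n$.*

*Proof.* Put $\tau(s,e)=\min(2s,\,2e-2s)$. Apply theorem 2 with $K=\mathbb Q$, $d=4$ and

$$\Psi(y,s,t,e)=\big(\min\{\tau(s,e),\tau(t,e)\},\ \tau(s,e),\ \tau(t,e),\ e\big).$$

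Let $\langle z\rangle$ denote the distance from $z$ to the nearest even integer. Then $\tau(\langle z\rangle,1)=\langle2z\rangle$. For the starting point $x=(0,s,t,1)$ with $s,t\in[0,1]$ we therefore have

$$y_n=\min\{\langle2^ns\rangle,\langle2^nt\rangle\}\qquad(n\ge1).$$

Let $k_0=0$ and $k_1=1$. For $j\ge1$ choose an integer $k_{j+1}>k_j$ such that $2^{k_j+1-k_{j+1}}\le\varepsilon_n$ for $1\le n\le k_j$. Define

$$s=2^{-k_1}+2^{-k_3}+\cdots,\qquad t=2^{-k_2}+2^{-k_4}+\cdots .$$

Both binary expansions contain infinitely many zeros and infinitely many ones. So neither number is a dyadic rational, and $y_n>0$ for all $n\ge1$.

(a) Given $n\ge1$, choose $j$ with $k_{j-1}<n\le k_j$. Multiply by $2^n$ the series that contains $2^{-k_{j+1}}$. The terms before that one become even integers. The remaining terms add up to at most $2^{n+1-k_{j+1}}\le\varepsilon_n$. Hence $\delta_n\le y_n\le\varepsilon_n$.

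(b) Start from $x=(0,s,s,1)$. The same argument applies whenever $j$ is even. ∎

Part (b) shows that "infinitely many $n$" cannot be replaced by "all large $n$" in theorem 1(b).

## MODELS OF DEGREE ONE

To approach the barrier of theorem 1(b), a linear process with a fixed number of registers must produce, in $n$ steps, a positive number about as small as $e^{-n^2}$. It must do so for all large $n$ with the same parameter $\theta$. We use the polynomials

$$P_0=\tfrac14,\qquad P_1=z,\qquad P_{j+1}=P_j-P_{j-1}^{\,2^j}\quad(j\ge1).$$

Given $\theta$, an *instruction* is one of the following finitely many linear operations on three registers $(u_1,u_2,u_3)$:

- a permutation of the registers, with possible changes of sign;
- multiplication of $u_1$ by $2$ or by $\frac12$;
- addition of $-u_1$, $\frac14u_1$ or $\theta u_1$ to $u_3$.

THEOREM 4. *There is a number $\theta\in[\frac1{16},\frac18]$ such that, for every $j\ge0$:*

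(a) $0<P_j(\theta)\le2^{-E_j}$, *where* $E_j=2^{j(j+1)/2}$.

(b) *A sequence $\Pi_j$ of at most $2^{j^2/4+2j+3}$ instructions maps every $(u_1,u_2,u_3)$ to $(u_1,u_2,u_3+P_j(\theta)u_1)$.*

*Proof.*

(a) Put $\rho_j=P_j/P_{j-1}^{\,2^j}$. We construct compact intervals $I_1\supseteq I_2\supseteq\cdots$ with $\rho_j(I_j)=[1,2]$, beginning with $I_1=[\frac1{16},\frac18]$.

Suppose that $I_1,\dots,I_j$ have been found. On $I_j$ we have

$$0<2P_i\le4P_{i-1}^{\,2^i}\le(2P_{i-1})^{2^i}\qquad(1\le i\le j).$$

Since $2P_0=\frac12$, it follows that $0<2P_j\le2^{-E_j}$ on $I_j$. The function

$$\rho_{j+1}=(1-1/\rho_j)\,P_j^{\,1-2^{j+1}}$$

is continuous on $I_j$. It vanishes where $\rho_j=1$ and exceeds 2 where $\rho_j=2$. So it maps some compact subinterval $I_{j+1}$ onto $[1,2]$. Any $\theta$ common to all the intervals satisfies (a).

(b) Both $\Pi_0$ and $\Pi_1$ are single instructions. Suppose that $\Pi_{j-1}$ and $\Pi_j$ have been defined, and put $p=P_{j-1}(\theta)$ and $m=2^j$. Let the matrices

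$$Z=\begin{pmatrix}p&-1\\1&0\end{pmatrix},\qquad Z^{-1}=\begin{pmatrix}0&1\\-1&p\end{pmatrix}$$

act on $(u_1,u_2)$, with $u_3$ unchanged. Each is obtained by placing $\Pi_{j-1}$ between two signed permutations:

$$(u_1,u_2,u_3)\to(u_1,u_3,-u_2)\to(u_1,u_3,pu_1-u_2)\to(pu_1-u_2,u_1,u_3),$$
$$(u_1,u_2,u_3)\to(u_2,u_3,-u_1)\to(u_2,u_3,pu_2-u_1)\to(u_2,pu_2-u_1,u_3).$$

Since $Z+Z^{-1}=pI$, we have

$$p^mI=\sum_{k=0}^m\binom mkZ^{2k-m}.\tag{6}$$

Define $\Pi_{j+1}$ as follows.

1. Apply $Z^{-1}$ a total of $m$ times.
2. For $k=0,\dots,m$, subtract $\binom mk$ times the first register from the third, and then, if $k<m$, apply $Z$ twice.
3. Apply $Z^{-1}$ a total of $m$ times.
4. Apply $\Pi_j$.

The first three steps restore the first two registers and, by (6), subtract $p^mu_1$ from the third. So $\Pi_{j+1}$ has the required effect.

Each subtraction in step 2 takes at most $3m$ instructions. Indeed, $\binom mk$ has at most $m$ binary digits. Run through $m$ digits from the lowest, subtracting the first register when the digit is 1 and doubling that register after each digit. Then halve it $m$ times. The number $\ell_j$ of instructions in $\Pi_j$ therefore satisfies

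$$\ell_{j+1}\le\ell_j+4m(\ell_{j-1}+2)+3m(m+1)\le\ell_j+2^{j+2}\ell_{j-1}+9\cdot4^j .$$

If the asserted bound holds for $j-1$ and $j$, the last three terms are at most $\frac14$, $\frac14$ and $\frac9{32}$ of the asserted bound for $j+1$. This completes the induction. ∎

THEOREM 5. *There is a model of degree 1 with 19 states, positive transition probabilities and $V_0=0$ such that, for some constant $C$ and all large $n$,*

$$\delta_n\le\exp\big(-n^2e^{-C\sqrt{\log n}}\big).$$

*Proof.* Take $\theta$ from theorem 4. Add a register $u_0$, which the earlier instructions leave unchanged. Add also one instruction, which copies $u_3$ into $u_0$ and then sets $u_3=0$. Start with $(u_0,u_1,u_2,u_3)=(1,1,0,0)$. For $j=1,2,\dots$, let stage $j$ consist of $\Pi_j$ followed by the new instruction. Then $u_0$ is always positive, and it equals $P_j(\theta)$ from the end of stage $j$ until the last instruction of stage $j+1$.

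This sequence of instructions can be generated by a Turing machine started on a blank tape. At each step the machine names one instruction, determined by its state and the scanned symbol. It names the identity while it is doing bookkeeping. In stage $j$ it unfolds a recursion of depth at most $j$. Each level stores loop counters and a binomial coefficient, in $O(2^j)$ bits, and updating them takes time polynomial in $2^j$. So each instruction of the stage costs $2^{O(j)}$ steps. By theorem 4(b), for some constant $C_2>0$, stage $j$ is complete after at most

$$n_j=2^{j^2/4+C_2j}$$

steps from the start.

We next express the machine and the registers as one piecewise linear iteration. Multiply every instruction, including the identity, by a rational $\zeta\in(0,1)$ so small that all of them have operator norm at most 1. After $n$ steps this has multiplied the registers by $\zeta^n$, and they remain bounded.

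Number the machine states by integers $c$. Let the tape symbols be $0,\dots,q-1$, with 0 the blank. Encode a half-tape $b_1b_2\cdots$ by $s=\sum_i2b_i(2q)^{-i}$. Its first symbol is $b$ exactly when $2qs\in[2b,2b+1]$. Removing that symbol replaces $s$ by $2qs-2b$, and prefixing $b$ replaces $s$ by $(s+2b)/(2q)$. Let $s_1$ encode the tape to the left of the head, read leftwards, and let $s_2$ encode the rest.

A *case* $\nu=(c',b',b'')$ specifies the machine state and the first symbols of both half-tapes. In a given case, one step changes $v=(u_0,u_1,u_2,u_3,c,s_1,s_2)$ by an affine map $\Phi_\nu$ with coefficients in $\mathbb Q(\theta)$. Put

$$d_\nu(v)=\max\{|c-c'|,\ 2b'-2qs_1,\ 2qs_1-2b'-1,\ 2b''-2qs_2,\ 2qs_2-2b''-1\}.$$

Along the computation, $d_\nu(v)=0$ for the current case and $d_\nu(v)\ge1$ for every other case. Since $v$ stays bounded, some integer $L$ bounds every $\|\Phi_\nu(v)\|$ along the computation. Hence the $k$-th coordinate of the next vector is

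$$\max_\nu\{\Phi_{\nu,k}(v)-2L\,d_\nu(v)\}.$$

Introduce an eighth variable which starts at 1 and never changes, and multiply every additive constant by it. We obtain a map $\Psi:\mathbb R^8\to\mathbb R^8$ with coordinates in $\mathcal D(\mathbb Q(\theta))$. Its orbit from a rational starting point reproduces the computation. Theorem 2 now gives a model with 19 states and $\delta_n\le y_n$, where $y_n>0$ is the content of $u_0$ after $n$ steps.

For large $n$, choose $j$ with $n_j\le n<n_{j+1}$. Then $y_n=\zeta^nP_i(\theta)$ for some $i\ge j$, so $y_n\le2^{-E_j}$. From $n_j\le n$ we get $j\le2\sqrt{\log_2n}$. From $n<n_{j+1}$ we get $n^2\le2^{j^2/2+O(j)}$. Hence

$$E_j\ge2^{j^2/2}\ge n^2e^{-O(\sqrt{\log n})},$$

which proves the estimate. The data lie in $\mathbb Q(\theta)$, and theorem 1(a) excludes degree 0. So the degree is 1. ∎

## EXPONENTIAL DECAY ON AN OPEN SET OF MODELS

The examples so far rest on exact relations among the data. We finally show that exponential decay can survive all small changes of the rewards and of the nonzero transition probabilities.

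Take three states and $V_0=0$. In state 1 one may *wait* there or *go* to state 2. State 2 leads to state 3 with probability $\lambda\in(0,1)$, and otherwise to state 1. State 3 leads to state 2. Any four rewards can be written uniquely as

$$r(1,\text{go})=g+h_1,\qquad r(1,\text{wait})=g-c,\qquad r(2)=g-\mu,\qquad r(3)=g+h_3,$$

where $\mu=(1-\lambda)h_1+\lambda h_3$. Indeed, $2g=r(2)+(1-\lambda)r(1,\text{go})+\lambda r(3)$. The numbers $g,h_1,h_3,c$ depend continuously on $\lambda$ and the rewards, so the hypothesis of the next theorem defines a nonempty open set.

THEOREM 6. *If $\min(h_1,h_3)>c>0$, then $\delta_n\le2(\mu/c)\lambda^{(n-1)/2}$ for all large odd $n$.*

*Proof.* Put $\eta=1-\alpha$ and $Y_n=\alpha V_n(\cdot,\alpha)-(h_1,0,h_3)$. The advantage of waiting at step $n$ is $e_n=Y_n(1)-Y_n(2)-c$. Let $z_n=(1-\lambda)Y_n(1)+\lambda Y_n(3)-Y_n(2)$, and write $e^+=\max(e,0)$. Then $e_0=-h_1-c<0$ and $z_0=-\mu$, and (1) gives

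$$e_{n+1}=-c-\eta h_1+\alpha(e_n^+-z_n),\qquad z_{n+1}=-\eta\mu+\alpha\{(1-\lambda)e_n^+-z_n\}.$$

Suppose that $k$ is odd and $e_{k-1}<0$. Then $z_k=e_k+c+\eta(h_1-\mu)$. If also $e_k\ge-c$ and $\eta<c/\mu$, then $e_{k+1}\le-c+\eta\mu<0$. Substituting once more yields

$$e_{k+2}=\alpha^2\min(e_k,\lambda e_k)-\omega,\qquad\omega=(1-\alpha^2)(c+\eta h_1)-\alpha\eta^2\mu.\tag{7}$$

Here $\omega=2c\eta+O(\eta^2)$, and $e_1=\alpha\mu-c-\eta h_1$. Choose $\eta_0\in(0,c/\mu)$ such that $c\eta\le\omega\le3c\eta$ and $0<e_1\le\mu$ whenever $0\le\eta\le\eta_0$.

Let $n\ge3$ be odd, and let $\eta\le\min\{\eta_0,1/(3n)\}$. By induction on odd $k\le n$ we have $e_{k-1}<0$ and $e_k\ge-k\omega\ge-c$, so (7) applies throughout.

For $\eta=0$ we obtain $e_n=(\mu-c)\lambda^{(n-1)/2}>0$, so every rule in $F_n$ waits. For $\eta>0$, (7) gives $e_{k+2}\le\lambda e_k^+-c\eta$, and hence

$$e_n\le\mu\lambda^{(n-1)/2}-c\eta .$$

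The value $\eta=2(\mu/c)\lambda^{(n-1)/2}$ is admissible for large $n$ and makes $e_n$ negative. For this value no rule in $F_n(1-\eta)$ waits. ∎

*Remark 2.* For a rational transition law and $V_0=0$, decay faster than exponential occurs only on a null set of rewards. If $D$ is a common denominator of the probabilities, each $D^{n+1}c_t$ in the proof of theorem 1 is an integer linear form in the rewards, with coefficients $e^{O(n)}$. By the Borel–Cantelli lemma, almost every reward vector $r\in\mathbb R^s$ satisfies $|k\cdot r|\ge\kappa\|k\|^{-s}$ for some $\kappa>0$ and all nonzero $k\in\mathbb Z^s$. For such $r$, (2) gives $\delta_n^*\ge e^{-O(n)}$. Theorem 6 with rational $\lambda$ shows that this almost-everywhere estimate cannot be made subexponential.
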